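# Extragradient methods for monotone systems of variational inequalities: an asymptotically sharp accuracy barrier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether the general system of variational inequalities can be solved when its two mappings are only monotone and Lipschitz continuous. Let $\mu_1,\mu_2$ be its parameters and $L_1,L_2$ the Lipschitz constants, and suppose that $h=(\mu_1L_1+\mu_2L_2)/2\in(0,1/4)$. If a solution lies at distance $R$ from the starting point, an implicit extragradient method reaches the fixed point residual $(2h^2(1+2h)+9h/n)R$ in $n$ iterations. In infinite-dimensional Hilbert spaces, no deterministic or randomized method with a bounded number of evaluations guarantees a residual below $2h^2(1-4h)R$ on all feasible sets. We also consider $\nu$-strongly monotone $L$-Lipschitz mappings with a common parameter $\mu\le1/L$. On every bounded noncompact closed convex set, the system is solvable for all such mappings exactly when $\mu L^2\le2\nu$.

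**KEYWORDS** Extragradient method; general system of variational inequalities; monotone mapping; oracle complexity; bilevel equilibrium problem

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 65K15; 47H05; 47H10

## 1. Introduction

Variational inequalities model equilibria in optimization, economics and game theory. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. The variational inequality problem (VIP) for a mapping $A$ asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Projected forward steps solve it when $A$ is inverse-strongly monotone. Korpelevich's extragradient method [2] needs only monotonicity and Lipschitz continuity, and so covers bilinear saddle point problems.

Given $B_1,B_2:\mathcal H\to\mathcal H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(d^*,b^*)\in C\times C$ with

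$$
\begin{cases}\langle\mu_1B_1b^*+d^*-b^*,\,d-d^*\rangle\ge0,&\forall d\in C,\\ \langle\mu_2B_2d^*+b^*-d^*,\,b-b^*\rangle\ge0,&\forall b\in C.\end{cases}\tag{1}
$$

Verma [3] studied the case of a single strongly monotone mapping. Ceng, Wang and Yao [4] introduced the general form and reduced it to the fixed point problem for

$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

The system later became a constraint in hierarchical and bilevel problems [5,6]. Recently, Ceng, Ghosh, Rehman and Tan [1] included it in a monotone bilevel split equilibrium problem (MBSEP).

The constraints in [1] are treated unequally. The lower-level VIP needs only a monotone Lipschitz mapping, because it is handled by an extragradient step. The mappings $B_1,B_2$ must be inverse-strongly monotone, with $\mu_i$ below twice their constants. This suggests a question.

> *Is there an extragradient method for (1) when $B_1,B_2$ are merely monotone and Lipschitz continuous, at least for small $\mu_1,\mu_2$?*

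We show that there is one down to a certain accuracy, and that in the worst case no method with a bounded number of evaluations goes further. For small parameters this accuracy is asymptotic to

$$\tfrac12(\mu_1L_1+\mu_2L_2)^2R,$$

where $R$ is the initial distance to $\operatorname{Fix}(G)$ and accuracy is measured by $\|d-Gd\|$. The barrier is present even if $B_1$ is constant, although $B_1=0$ gives the ordinary VIP.

We know of no earlier answer. The calculus of conically averaged mappings [7] applies to $I-\mu_iB_i$ only when $B_i$ is inverse-strongly monotone. The closest results concern general $k$-Lipschitz mappings with $k>1$. On bounded sets, Goebel [8] bounded their minimal displacement by a multiple of $k-1$, and Diakonikolas [9] gave algorithms attaining an error of that order. Hirsch, Papadimitriou and Vavasis [10] proved exponential lower bounds for computing their fixed points. These works do not decide whether the special form of $G$ removes the difficulty.

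Section 2 collects the tools. Section 3 contains the algorithm, the lower bound and the solvability theorem. Section 4 gives an explicit variant and returns to the MBSEP. Section 5 presents an example with affine mappings, and Section 6 concludes.

## 2. Preliminaries

We write $N_C$ for the normal cone, so that $d=P_Cu$ if and only if $u-d\in N_C(d)$. A *complex structure* is a linear isometry $J$ with $J^*=-J$. One is obtained by pairing the vectors of an orthonormal basis, which is possible when $\dim\mathcal H$ is even or infinite.

If $A$ is $\ell$-Lipschitz and $a$-strongly monotone, where $a=0$ means monotone, then

$$\|(I-A)x-(I-A)y\|^2\le(1-2a+\ell^2)\|x-y\|^2.\tag{2}$$

**Definition 2.1.** An *$N$-query method* evaluates $B_1$ or $B_2$ at no more than $N$ points of $\mathcal H$ and then returns a point. Its choices may be adaptive and random. It knows $C$ and all constants of the problem, and every other computation is free.

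**Lemma 2.2 ([4]).** *A pair $(d^*,b^*)$ solves (1) if and only if $d^*\in\operatorname{Fix}(G)$ and $b^*=P_C(d^*-\mu_2B_2d^*)$.*

**Lemma 2.3 ([16]).** *In an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

**Lemma 2.4 ([17]).** *Every noncompact closed convex subset $K$ of a Banach space admits a Lipschitz mapping $F:K\to K$ with $\inf_{x\in K}\|x-Fx\|>0$.*

**Lemma 2.5 ([18]).** *Let $e_1,\dots,e_m$ be orthonormal and let $\xi=m^{-1/2}\sum_k\pm e_k$, with independent uniform signs. Then $\Pr(\langle\xi,u\rangle\ge t)\le e^{-mt^2/2}$ for all $\|u\|\le1$ and $t>0$.*

## 3. Main results

Put $A_i=\mu_iB_i$. The first two theorems use the following assumptions.

**(A1)** For $i=1,2$, the mapping $A_i:\mathcal H\to\mathcal H$ is monotone and $h_i$-Lipschitz, where $h_i=\mu_iL_i\ge0$.

**(A2)** $h:=(h_1+h_2)/2\in(0,1/4)$.

Since $h_1^2+h_2^2\le4h^2$, inequality (2) shows that $G$ is $(1+2h^2)$-Lipschitz. On $\mathcal H\times\mathcal H$ define

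$$\mathcal F(d,b)=(A_1b,A_2d),\qquad \mathcal M(d,b)=\mathcal F(d,b)+(d-b,b-d)+N_C(d)\times N_C(b).$$

The zeros of $\mathcal M$ are the solutions of (1), and $\mathcal F$ is $2h$-Lipschitz.

---

**Algorithm 1**

**Initialization:** Given $f\in\mathcal H$, set $z_0=(f,P_C(f-A_2f))$, $w_0=0$, $n=0$, and
$$\rho=\frac{h^2}{2(1-h)},\qquad\gamma=\frac1{2h},\qquad\kappa=1+\gamma+2\gamma\rho.$$

**Step 1.** Compute
$$a_n=\frac{z_0+nz_n}{n+1},\qquad y_n=a_n-\frac{n\gamma}{n+1}w_n,\qquad(p_n,q_n)=a_n-\gamma\mathcal Fy_n+2\gamma\rho z_0.$$

**Step 2.** Find $z_{n+1}=(d_{n+1},b_{n+1})$ such that
$$d_{n+1}=P_C\Big(\frac{p_n+\gamma b_{n+1}}\kappa\Big),\qquad b_{n+1}=P_C\Big(\frac{q_n+\gamma d_{n+1}}\kappa\Big).$$

**Step 3.** Compute $\hat w_n=(a_n-z_{n+1})/\gamma$ and $w_{n+1}=\hat w_n+\mathcal Fz_{n+1}-\mathcal Fy_n$.

**Step 4.** Increase $n$ by one and go to Step 1.

---

**Remark 3.1.** Since $\gamma<\kappa$, Step 2 has a unique solution by the contraction principle. It does not involve $B_1$ or $B_2$, so an iteration evaluates each of them twice. The algorithm applies the anchored extragradient scheme of Yoon and Ryu [11], Lee and Kim [12], and Cai, Oikonomou and Zheng [13], with a correction of Tseng's type [14], to a regularization of $\mathcal M$. Claim 2 below is their potential argument.

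**Theorem 3.1.** *Assume (A1), (A2) and $\operatorname{Fix}(G)\ne\emptyset$, and let $R=\operatorname{dist}(f,\operatorname{Fix}(G))$. Then the sequence $\{d_n\}$ of Algorithm 1 converges strongly, not necessarily to a solution, and*

$$\|d_n-Gd_n\|\le\Big(2h^2(1+2h)+\frac{9h}n\Big)R,\qquad\forall n\ge1.\tag{3}$$

**Proof.** We divide the proof into four claims.

**Claim 1.** *The operator $\mathcal M+\rho I$ is monotone.*

Let $r\in\mathcal Mz$ and $r'\in\mathcal Mz'$. Write $z-z'=(x,y)$, $\mathcal Fz-\mathcal Fz'=(u_1,u_2)$ and $e=\|x-y\|$. By (A1),
$$\langle u_1,x\rangle=\langle u_1,y\rangle+\langle u_1,x-y\rangle\ge-h_1\|y\|e,$$
and likewise $\langle u_2,y\rangle\ge-h_2\|x\|e$. Moreover,
$$h_1\|y\|+h_2\|x\|=h(\|x\|+\|y\|)+\tfrac{h_1-h_2}2(\|y\|-\|x\|)\le\sqrt2\,h\|z-z'\|+he.$$
Since $N_C$ is monotone,
$$\langle r-r',z-z'\rangle\ge(1-h)e^2-\sqrt2\,h\|z-z'\|e\ge-\rho\|z-z'\|^2.$$

**Claim 2.** *For all $n\ge0$, we have $V_n:=\frac\gamma2n^2\|w_n\|^2+n\langle w_n,z_n-z_0\rangle\le0$.*

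Writing Step 2 with normal cones and using Step 3 gives
$$r_n:=w_n-2\rho(z_n-z_0)\in\mathcal Mz_n,\qquad n\ge1.\tag{4}$$
Hence Claim 1 yields
$$\langle w_n-w_k,z_n-z_k\rangle\ge\rho\|z_n-z_k\|^2,\qquad n,k\ge1.\tag{5}$$
From $z_{n+1}=a_n-\gamma\hat w_n$ we obtain
$$
\begin{aligned}
n(z_{n+1}-z_n)&=z_0-z_{n+1}-(n+1)\gamma\hat w_n,\\
(n+1)(z_{n+1}-z_n)&=z_0-z_n-(n+1)\gamma\hat w_n.
\end{aligned}
$$
Insert these into $n(n+1)\langle w_{n+1}-w_n,z_{n+1}-z_n\rangle\ge0$, which also holds for $n=0$. With $\Delta_n=(n+1)\langle(n+1)w_{n+1}-nw_n,\hat w_n\rangle$, the result is
$$\gamma\Delta_n\le(n+1)\langle w_{n+1},z_0-z_{n+1}\rangle-n\langle w_n,z_0-z_n\rangle.\tag{6}$$
Since $\mathcal F$ is $\gamma^{-1}$-Lipschitz,
$$\|w_{n+1}-\hat w_n\|\le\gamma^{-1}\|z_{n+1}-y_n\|=\Big\|\frac n{n+1}w_n-\hat w_n\Big\|.$$
Squaring gives $(n+1)^2\|w_{n+1}\|^2-n^2\|w_n\|^2\le2\Delta_n$. Together with (6), this proves $V_{n+1}\le V_n$. Finally, $V_0=0$.

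**Claim 3.** *If $0\in\mathcal Mz^*$ and $R_0=\|z_0-z^*\|$, then $\|r_n\|\le\big(2\rho+\frac2{\gamma n}\big)R_0$ for $n\geq1$. Moreover, $\{z_n\}$ converges strongly.*

Put $c=\gamma n/2$ and $s=\|z_n-z_0\|$. By (4) and Claim 1,
$$\langle w_n,z_n-z^*\rangle\ge2\rho\langle z_n-z_0,z_n-z^*\rangle-\rho\|z_n-z^*\|^2=\rho(s^2-R_0^2).$$
By Claim 2, the left side is at most $R_0\|w_n\|-c\|w_n\|^2$. Therefore
$$c\Big(\|w_n\|-\frac{R_0}{2c}\Big)^2+\rho s^2\le\Big(\rho+\frac1{4c}\Big)R_0^2.\tag{7}$$
The Cauchy–Schwarz inequality now gives
$$\|r_n\|\le\|w_n\|+2\rho s\le\frac{R_0}{2c}+\Big(\frac1c+4\rho\Big)^{1/2}\Big(\rho+\frac1{4c}\Big)^{1/2}R_0=\Big(2\rho+\frac1c\Big)R_0.$$
Also, (7) implies $w_n\to0$, so $\{z_n\}$ is a Cauchy sequence by (5).

**Claim 4.** *Estimate (3) holds.*

Write $r_n=(r',r'')$. By (4),
$$d_n=P_C(b_n-A_1b_n+r'),\qquad b_n=P_C(d_n-A_2d_n+r'').$$
Using (2), we get
$$\|d_n-Gd_n\|\le\|r'\|+\sqrt{1+h_1^2}\,\|r''\|\le\sqrt{2+h_1^2}\,\|r_n\|.$$
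For a solution $z^*=(d^*,b^*)$, Lemma 2.2 and (2) give $R_0\le\sqrt{2+h_2^2}\,\|f-d^*\|$. Taking the infimum over $d^*$, we obtain
$$\|d_n-Gd_n\|\le2(1+h^2)\Big(\frac{h^2}{1-h}+\frac2{\gamma n}\Big)R.\tag{8}$$
For $h<1/4$ we have $1+h^2\le(1-h)(1+2h)$ and $8(1+h^2)\le9$. This proves (3). ∎

The first term of (3) might seem to be a cost of regularization. The next theorem shows that it belongs to the problem, including the factor 2. Hiding a solution in a random direction is a classical device [15]. The main task is to do so within (A1) without losing the leading constant.

**Theorem 3.2.** *Let $h_1,h_2\ge0$ satisfy (A2), let $R>0$ and $\tau\in(0,1)$, and put*
$$\varepsilon=2\tau h^2(1-4h)R.$$
*Call a pair $(A_1,A_2)$ an instance if it satisfies (A1) and $\operatorname{dist}(0,\operatorname{Fix}(G))=R$. Say that a method succeeds if its output $d$ satisfies $\|d-Gd\|\le\varepsilon$.*

*(i) If $\dim\mathcal H=\infty$, there is a bounded closed convex set $C\ni0$ with the following property. For every $N$, every $N$-query method and every $\delta>0$, the probability of success is at most $\delta$ on some instance.*

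*(ii) If $h_1=h_2$ and $C=\mathcal H=\mathbb R^{2m+2}$, then every $N$-query method succeeds with probability at most $(N+3)e^{-m(1-\tau^2)/2}$ on some instance.*

**Proof.** Set
$$\eta=h(1-2h),\qquad\sigma=\frac{\eta^2}{1+\eta^2}.$$
Since $(1-4h)(1+h^2)(1+2h^2)<(1-2h)^2$, we can fix $\beta$ and then $\Lambda>0$ such that
$$(1+2h^2)\varepsilon<\beta<2\sigma\tau R,\qquad\beta\Big(\frac1{2\tau R}+\Lambda\Big)\le\sigma.\tag{9}$$
Call a self-mapping $E$ of a Hilbert space *admissible* if it is $2\sigma$-Lipschitz and $E+\sigma I$ is monotone.

We use a space $X=Y\oplus Z$ and a $\Lambda$-Lipschitz mapping $v:Y\to Y$ with $\|v(y)\|=1$ for all $y$.

For (ii), take $Y=\mathbb R$, $Z=\mathbb R^m$ and $v\equiv1$, and identify $\mathcal H$ with $X\oplus X$.

For (i), take $Y,Z$ infinite-dimensional, with $\mathcal H=X\oplus X\oplus\mathbb R$. Extend the retraction of Lemma 2.3 by $y/\|y\|$ to a Lipschitz mapping $v_0$ on $Y$. Put $v(y)=v_0(y/D)$, where $D\ge\beta$ is so large that $v$ is $\Lambda$-Lipschitz, and let
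$$K=\{(y,z)\in X:\|y\|\le2D,\ \|z\|\le R\}.$$

In both cases define, for unit vectors $\xi\in Z$,
$$E_*(y,z)=(\beta v(y),0),\qquad E_\xi(y,z)=\min\Big\{1,\frac{\|z-R\xi\|}{\tau R}\Big\}E_*(y,z).$$

**Claim 1.** *Each of these mappings $E$ is admissible. In case (i), it also satisfies $(I-E)K\subset K$.*

For an increment $\Delta x=(\Delta y,\Delta z)$, the increment $\Delta E$ lies in $Y$ and satisfies
$$\|\Delta E\|\le\beta\Big(\frac{\|\Delta z\|}{\tau R}+\Lambda\|\Delta y\|\Big).$$
By (9), $\|\Delta E\|\le2\sigma\|\Delta x\|$. Since $2\|\Delta y\|\|\Delta z\|\le\|\Delta x\|^2$, we also have
$$\langle\Delta E,\Delta x\rangle\ge-\|\Delta E\|\|\Delta y\|\ge-\sigma\|\Delta x\|^2.$$
The mapping $I-E$ leaves $z$ unchanged and moves $y$ by at most $\beta\le D$. When $\|y\|\ge D$, it moves $y$ toward the origin. Thus it preserves $K$.

**Claim 2.** *Let $h_1=h_2$ and $C=X\oplus X$. For every admissible $E$, there is a pair satisfying (A1) such that $G(p,q)=(p-Ep,q)$.*

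Let $J(p,q)=(-q,p)$ and $\tilde E(p,q)=(Ep,0)$, and put
$$A_2=-\eta J,\qquad A_1=I-(I-\tilde E)(I+\eta J)^{-1}.\tag{10}$$
Then $G=I-\tilde E$, and $A_2$ is monotone and $h$-Lipschitz.

Write an increment of the argument of $A_1$ as $u+\eta Ju$ with $u=(p,q)$. The corresponding increment of $A_1$ is $\eta Ju+(e,0)$, where $\|e\|\le2\sigma\|p\|$ and $\langle e,p\rangle\ge-\sigma\|p\|^2$. Its norm is at most $(\eta+2\sigma)\|u\|\le h\|u+\eta Ju\|$. Furthermore,
$$
\begin{aligned}
\langle\eta Ju+(e,0),u+\eta Ju\rangle&=\eta^2\|u\|^2+\langle e,p\rangle-\eta\langle e,q\rangle\\
&\ge(\eta^2-\sigma-\sigma^2)\|p\|^2+(\eta\|q\|-\sigma\|p\|)^2\ge0,
\end{aligned}
$$
because $\sigma(1+\sigma)\le\sigma(1+\eta^2)=\eta^2$.

**Claim 3.** *In case (i), there is a bounded closed convex set $C\ni0$ such that, for every $E$ of Claim 1, some pair satisfying (A1) has*
$$G(\mathcal H)\subset K_1:=K\times\{0\}\times\{0\},\qquad G(x,0,0)=(x-Ex,0,0)\quad(x\in K).$$

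Choose $j$ with $h_j\ge h$. Put $\eta_j=h_j-4h^2>0$, and $\eta_i=h_i$ for the other index $i$. Then $\eta_1+\eta_2=2\eta$. Set
$$c_0=1+\eta^2,\qquad c_1=1+\eta\eta_1,\qquad c_2=1+\eta\eta_2,\qquad k=\frac{c_1c_2}{c_0}.$$
We have $k-1=\eta^2(1+\eta_1\eta_2)/c_0\in[\sigma,\eta^2]$. Hence $Q=(k-1)I+E$ is monotone and $3h^2$-Lipschitz. Define
$$
\begin{cases}Q_1p=Q(c_0p/c_2),\quad Q_2=0,&\text{if }j=1,\\ Q_1=0,\quad Q_2=(c_0/c_1)Q,&\text{if }j=2.\end{cases}
$$
Then $Q_j$ is monotone and $4h^2$-Lipschitz. For a constant $M$ chosen below, put
$$
\begin{aligned}
A_1(p,q,s)&=(Q_1p-\eta_1q,\ \eta_1p,\ M),\\
A_2(p,q,s)&=(Q_2p+\eta_2q,\ -\eta_2p,\ -M).
\end{aligned}
$$
Each $A_i$ is the sum of a constant, a skew operator of norm $\eta_i$, and the monotone term given by $Q_i$. Thus (A1) holds.

Since $\|Ex\|\le\beta$, the vectors $\pi(x)=(c_2x-Q_2x)/c_0$ with $x\in K$ have norm at most some $D'$ independent of $E$. Let
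$$K_2=\{(p,\eta p,1):\|p\|\le D'\},\qquad C=\overline{\operatorname{conv}}(K_1\cup K_2),\qquad\mathbf e=(0,0,1).$$
If $u$ ranges over a fixed bounded set and $M$ is large, then
$$P_C(u-M\mathbf e)=P_{K_1}u,\qquad P_C(u+M\mathbf e)=P_{K_2}u.\tag{11}$$
Indeed, put $\bar u=P_{K_1}u$. The quantity $\langle u-M\mathbf e-\bar u,g-\bar u\rangle$ is nonpositive for $g\in K_1$. For $g\in K_2$ it is at most $\|u-\bar u\|\operatorname{diam}C-M$. So it is nonpositive on $C$ once $M$ is large. The second identity is proved in the same way.

Fix $M$ so that (11) applies to every point of $(I-A_1)C$ and $(I-A_2)C$, respectively, for all $E$. This is possible because, apart from the terms $\mp M\mathbf e$, these sets are bounded independently of $E$ and $M$. Then $G(\mathcal H)\subset K_1$. For $x\in K$, the first half of $G$ sends $(x,0,0)$ to
$$P_{K_2}(x-Q_2x,\eta_2x,0)=(\pi(x),\eta\pi(x),1).$$
The second half sends this point to $(P_K(c_1\pi(x)-Q_1\pi(x)),0,0)$. For either value of $j$,
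$$c_1\pi(x)-Q_1\pi(x)=kx-Qx=x-Ex\in K,$$
which proves the claim.

**Claim 4.** *The probability bounds hold.*

The mapping $E_\xi$ vanishes exactly where $z=R\xi$. By Claims 2 and 3, it therefore produces an instance. Each evaluation of $A_1$ or $A_2$ uses at most one value of $E$, at a point determined by the query alone.

Fix the random choices of the method and run it on the pair built from $E_*$. After it returns $d$, compute $Gd$ and evaluate $E_*$ at the first component of $Gd$. In total, $E_*$ is evaluated at no more than $N+3$ points $(y,z)$, none of which depends on $\xi$.

Suppose that all these points satisfy $\|z-R\xi\|\ge\tau R$. Then the run for $E_\xi$ is identical, and for that instance
$$\beta=\|Gd-G^2d\|\le(1+2h^2)\|d-Gd\|.$$
By (9), the method fails.

On the other hand, $\|z-R\xi\|<\tau R$ implies $z\ne0$ and
$$2R\langle z,\xi\rangle>\|z\|^2+(1-\tau^2)R^2\ge2R\|z\|\sqrt{1-\tau^2}.$$
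Draw $\xi\in Z$ as in Lemma 2.5. By the union bound, success has probability at most $(N+3)e^{-m(1-\tau^2)/2}$. Averaging over the random choices of the method shows that the same bound holds for some fixed $\xi$. This proves (ii). In (i), $m$ may be taken arbitrarily large without changing $C$. ∎

So far a solution has been assumed to exist. We now examine this assumption, and allow strong monotonicity in order to locate the exact boundary.

**Theorem 3.3.** *Let $0\le\nu\le L$, $L>0$ and $\mu_1=\mu_2=\mu\in(0,1/L]$. Let $\mathcal B$ be the class of $\nu$-strongly monotone $L$-Lipschitz mappings on $\mathcal H$.*

*(i) Let $C$ be bounded and noncompact. Then (1) is solvable for all $B_1,B_2\in\mathcal B$ if and only if $\mu L^2\le2\nu$. If $\mu L^2>2\nu$, some such pair satisfies $\inf_x\|x-Gx\|>0$.*

*(ii) Let $\mu L^2>2\nu$, and let $\dim\mathcal H$ be even or infinite. Then every nonempty closed subset of a closed ball contained in $C$ equals $\operatorname{Fix}(G)$ for some $B_1,B_2\in\mathcal B$.*

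**Proof.** If $\mu L^2\le2\nu$, then $G$ is nonexpansive by (2). For bounded $C$ it has a fixed point by the Browder–Göhde–Kirk theorem.

Now let $\mu L^2>2\nu$. Choose $\phi\in(0,\pi/2)$ with $\mu\nu<1-\cos\phi<\mu^2L^2/2$, and put
$$\theta=\tfrac17\min\big\{1-\cos\phi-\mu\nu,\ \mu L-\sqrt{2-2\cos\phi}\big\}\in(0,1).$$
For a complex structure $J$, the operator $S_0=\cos\phi\,I+\sin\phi\,J$ is orthogonal. Both $I-S_0$ and $I-S_0^{-1}$ are $(1-\cos\phi)$-strongly monotone with norm $\sqrt{2-2\cos\phi}$. Hence every $7\theta$-Lipschitz perturbation of either belongs to $\mu\mathcal B$.

Fix $\zeta\in(0,1)$, depending only on $\theta$, such that for every linear $W$ with $\|W-I\|\le\zeta$, the operator $S=WS_0W^{-1}$ satisfies $\|S^{\pm1}-S_0^{\pm1}\|\le\theta/3$.

**Claim 1.** *Let $S$ be as above, and let $K$ be a nonempty closed convex set with $K\cup SK\subset C$. For every Lipschitz $F:K\to K$, there are $B_1,B_2\in\mathcal B$ with $\operatorname{Fix}(G)=\operatorname{Fix}(F)$. If $\inf_K\|x-Fx\|>0$, then also $\inf_{\mathcal H}\|x-Gx\|>0$.*

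Replacing $F$ by $(1-t)I+tF$ with small $t>0$, we may assume that $F$ is 2-Lipschitz. Put
$$U=(1-\theta)I+\theta FP_K,\qquad A_2=I-S,\qquad A_1=I-US^{-1}.$$
The mapping $I-U$ is $3\theta$-Lipschitz and $\|S^{-1}\|\le2$. Thus $A_1-(I-S_0^{-1})$ and $A_2-(I-S_0)$ are $7\theta$-Lipschitz, so $A_1,A_2\in\mu\mathcal B$.

We have $G=P_CUS^{-1}P_CS$. The projection $P_C$ does not increase the distance to a subset of $C$. By convexity, $\operatorname{dist}(Uy,K)\le(1-\theta)\operatorname{dist}(y,K)$. Therefore
$$\operatorname{dist}(Gx,K)\le q\operatorname{dist}(x,K),\qquad q=(1-\theta)(1+\theta/3)^2<1.$$
It follows that $\operatorname{dist}(x,K)\le\|x-Gx\|/(1-q)$. On $K$ we have $I-G=\theta(I-F)$. Since $G$ is Lipschitz, both assertions follow.

**Claim 2.** *Assertion (i) holds.*

The set $C$ is weakly compact but not compact. After a translation, we may therefore assume that $0\in C$ and that there are $x_n\in C$ with $x_n\rightharpoonup0$ and $\|x_n\|\to c>0$. Applying Gram–Schmidt to a sufficiently sparse subsequence gives orthonormal vectors $e_n$ with $\sum_n\|x_n/c-e_n\|\le\zeta$. Discard every second term and relabel, so that $\{e_n\}^\perp$ is infinite-dimensional. There is then a complex structure with $Je_{2n-1}=e_{2n}$. Define
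$$Wx=x+\sum_n\langle x,e_n\rangle(x_n/c-e_n),\qquad K=\tfrac12\,\overline{\operatorname{conv}}\{x_{2n-1}:n\ge1\}.$$
Then $\|W-I\|\le\zeta$, $We_n=x_n/c$, and $K\subset C$ is noncompact. Moreover,
$$S(\tfrac12x_{2n-1})=\tfrac12\cos\phi\;x_{2n-1}+\tfrac12\sin\phi\;x_{2n}\in C,$$
so $SK\subset C$. Apply Claim 1 to the mapping of Lemma 2.4.

**Claim 3.** *Assertion (ii) holds.*

Let $K\subset C$ be the ball, with its center translated to $0$, and take $W=I$. Then $SK=K$. Given a nonempty closed set $\Sigma\subset K$, choose $x_0\in\Sigma$ and put
$$Fx=x+\frac{\operatorname{dist}(x,\Sigma)}{1+\operatorname{diam}K}\,(x_0-x).$$
This is a Lipschitz self-mapping of $K$ with $\operatorname{Fix}(F)=\Sigma$, so Claim 1 applies. ∎

**Corollary 3.4.** *Fix any $h_1,h_2>0$ and let $C$ be bounded. Then (1) is solvable for all pairs satisfying (A1) if and only if $C$ is compact.*

**Proof.** For compact $C$, use Schauder's theorem. Otherwise apply Theorem 3.3(i) with $\nu=0$, $\mu=1$ and $L=\min\{h_1,h_2,1\}$ to obtain $A_1,A_2$. ∎

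These results compare with earlier work as follows.

(i) The analyses in [1,4–6] rely on the nonexpansiveness of $G$. Theorems 3.1 and 3.2 determine, up to a factor $1+O(h)$, the accuracy that can be guaranteed for monotone Lipschitz mappings.

(ii) Treating $G$ as a general Lipschitz mapping, as in [9], gives accuracy of order $h^2$ after about $h^{-2}$ evaluations. Algorithm 1 needs $O(h^{-1})$ evaluations and approaches the optimal leading constant. For deterministic methods, the order $h/n$ in (3) is already optimal for a single monotone equation [11].

(iii) For a single strongly monotone VIP, the classical condition $\mu L^2\le2\nu$ only restricts the projection method. By Theorem 3.3, for the GSVI it is needed to guarantee that a solution exists.

## 4. Applicability and implementability

Step 2 of Algorithm 1 is a linear system when $C=\mathcal H$. In general it requires an inner iteration with projections. The following variant avoids this, at the price of a larger coefficient of $1/n$.

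---

**Algorithm 2**

Follow Algorithm 1 with $\gamma=1/(2+2h)$ and with $\mathcal F$ replaced by
$$\tilde{\mathcal F}(d,b)=(A_1b+d-b,\ A_2d+b-d).$$
Replace Step 2 by
$$d_{n+1}=P_C\Big(\frac{p_n}{1+2\gamma\rho}\Big),\qquad b_{n+1}=P_C\Big(\frac{q_n}{1+2\gamma\rho}\Big).$$

---

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the sequence $\{d_n\}$ of Algorithm 2 converges strongly and satisfies*
$$\|d_n-Gd_n\|\le\Big(2h^2(1+2h)+\frac{11}n\Big)R,\qquad\forall n\ge1.$$

**Proof.** The mapping $\tilde{\mathcal F}$ is $\gamma^{-1}$-Lipschitz, and (4) holds with the same operator $\mathcal M$. Hence the proof of Theorem 3.1 applies up to (8). Finally, $8(1+h^2)(1+h)\le11$. ∎

The MBSEP of [1] asks for $g^*\in\Xi$ with $\Gamma(g^*,y)\ge0$ for all $y\in\Xi$. Here $\Gamma$ is strongly monotone, and $\Xi$ is the intersection of $\operatorname{Fix}(G)$ with the other constraint sets.

**Theorem 4.2.** *Fix any $h_1,h_2>0$, and replace the assumptions of [1] on $B_i$ and $\mu_i$ by (A1) above. Then there is an MBSEP in $\mathbb R^2$ that satisfies the remaining assumptions of [1], including $\Xi\ne\emptyset$, and has no solution.*

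**Proof.** Let $C$ be the closed unit disc and $e$ a unit vector. Theorem 3.3(ii), with the constants used in Corollary 3.4, gives $\operatorname{Fix}(G)=\{e,-e\}$. In the notation of [1], take $\Phi=0$, $\mathcal Z_0=P_C$, and $\mathcal K=\mathcal Z=\mathcal Z_k=I$ for $k\ge1$. Then $\Xi=\{e,-e\}$. The bifunction $\Gamma(x,y)=\langle x,y-x\rangle$ satisfies $(\Gamma_1)$–$(\Gamma_3)$ of [1], with $\hat\Gamma_1(x,y)=\tilde\gamma_1(x,y)=x-y$. However, $\Gamma(e,-e)=\Gamma(-e,e)=-2$. ∎

## 5. Illustration

The difficulty also occurs for affine mappings with fully known coefficients.

**Example 5.1.** Fix a rational $h_1=h_2=h\in(0,1/4)$, and let $\eta,\sigma$ be as in the proof of Theorem 3.2. Take any matrix $T\in\mathbb R^{m\times m}$ and any $g\in\mathbb R^m$. Put $Ex=t(Tx+g)$, where $t>0$ and $t\|T\|\le\sigma$. This mapping is admissible.

Let $C=[0,1]^m\times[0,1]^m$. Define $A_1,A_2$ by (10), and add the constant $(0,\mathbf1)$ to $A_1$, where $\mathbf1=(1,\dots,1)$. Both mappings are affine, monotone and $h$-Lipschitz.

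For $(p,q)\in C$, the second block of $(I-A_1)(p,q)$ is $(q-\eta p)/(1+\eta^2)-\mathbf1\le0$. Thus every fixed point of $G$ has the form $(x,0)$ with $x\in[0,1]^m$. For such points $(I-A_2)(x,0)=(x,\eta x)\in C$, and so
$$G(x,0)=\big(P_{[0,1]^m}(x-t(Tx+g)),\,0\big).$$
Consequently, this monotone GSVI is equivalent to the VIP on $[0,1]^m$ for the arbitrary affine mapping $Tx+g$.

In particular, consider a polymatrix game with two actions per player. Let $x_k$ be the probability that player $k$ uses the first action, and let $-(Tx+g)_k$ be the payoff advantage of that action. The solutions of the VIP are the Nash equilibria, and finding one is PPAD-hard [19]. Hence, for every fixed rational $h\in(0,1/4)$, solving (1) exactly on a cube is PPAD-hard, even when $A_1,A_2$ are affine, monotone and $h$-Lipschitz.

## 6. Conclusions

For a solvable GSVI with monotone Lipschitz mappings and $0<h<1/4$, the best residual that can be guaranteed uniformly in the dimension and the feasible set lies between $2h^2(1-4h)R$ and $2h^2(1+2h)R$. An extragradient method approaches the upper value at the rate $O(h/n)$. Small parameters do not ensure solvability on any bounded noncompact set, and they do not ensure that the solution set is convex.

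We have not determined the exact barrier for a fixed $h$. Its dependence on a prescribed feasible set also remains open.
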